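# Safety-Critical Kinematic Control of Underactuated Robots: Exact Conditions without Torque Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based control barrier functions (CBFs) turn a kinematic constraint on a fully actuated robot into a guarantee on its dynamics. We determine when this is possible for underactuated robots with no prescribed torque limit. The *core* of a constraint is the set of configurations from which the robot, starting at rest, can be kept safe with bounded state and input under an unknown bounded force. We show that on the core the robot can be kept safe at any speed and against any force bound, by a switched energy-based filter whose inequality contains no inertia, Coriolis or gravity term. For accessible robots with any degree of underactuation, a configuration lies in the core if and only if the weightless robot can move from rest there to a periodic motion with controllable transverse linearization, all within the constraint. For one degree of underactuation we describe the core exactly by curves in configuration space, with no accessibility or relative degree assumption. In that case, safety at all speeds is impossible outside the core even when gravity is known, as soon as an arbitrarily small Coriolis error is allowed. We compute the core for a cart-pole on a finite track and for a Pendubot.

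## I. Introduction

Safety requirements for robots are usually kinematic. They restrict the configuration, and one would like to enforce them through velocity commands with little knowledge of the dynamics. Singletary, Kolathaya and Ames [1] achieved this for fully actuated robots by subtracting the kinetic energy from a multiple $\alpha_e h(q)$ of the constraint function. The result is a CBF [2] that needs only a bound on gravity, and its safe set admits arbitrarily large velocities as $\alpha_e\to\infty$. For underactuated robots they assumed that $h$ is inertially coupled to the input. This leaves open which constraints an underactuated robot can actually enforce.

Later work gives sufficient conditions, based on velocity tracking [3], partial feedback linearization [4], Riemannian backstepping [5], and a quadrotor-like structure [6]. In [4], [5], safety is asserted on the maximal interval of existence of the solution. The internal state can diverge under a safety filter, and [7] gives minimum phase conditions that prevent this. There are also topological obstructions to continuous safe feedback [8], [9], and converse theorems that produce a barrier once an invariant set is given [10], [11]. To our knowledge, no condition on an underactuated robot and its constraint was known to be both necessary and sufficient.

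We give such conditions, with inputs ranging over $\mathbb R^m$ as in [1].

1. If any controller keeps the robot safe from rest against some unknown bounded force, with bounded state and input, then switched kinematic commands keep it safe at any given speed and force bound (Theorem 1).
2. For accessible robots with any number of passive joints, this happens exactly when the weightless robot can reach a regular periodic motion from rest (Theorem 2).
3. For one degree of underactuation, it happens exactly on the curves that are transverse to the actuated directions and have a *brake* at each end. The same condition is necessary for safety at all speeds when gravity is known and speed and torque may grow without bound, provided that a small Coriolis error must be tolerated (Theorem 3).

In particular, inertial coupling does not suffice. A Pendubot can hold its passive elbow between $60^\circ$ and $80^\circ$ from every initial velocity, but it cannot do so between $100^\circ$ and $120^\circ$. The elbow is inertially coupled to the motor in both ranges.

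Several tools are borrowed. Theorem 1 combines extremal aiming [12], hysteresis between smooth patches [13], and dynamic time scaling [14]. The closing argument in Theorem 2 is in the spirit of the theory of control sets [15]. Braking by vibration is studied in [16], and [17] uses the associated quadratic form, where it is indefinite, to stop robots with one degree of underactuation. The change of momentum around a closed curve appears in the theory of virtual holonomic constraints [18]. Lemma 2 adapts Mañé's principle that nonnegative action on closed curves bounds the action of all curves from below [19].

Section II defines the core, and Section III constructs the safety filter. Section IV proves the periodic motion criterion. Section V treats one degree of underactuation and contains the examples.

## II. Background

**Robotic systems.** Let $Q$ be a product of $k$ factors, each equal to $\mathbb R$ or $\mathbb R/2\pi\mathbb Z$. Consider
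$$
D(q)\ddot q+C(q,\dot q)\dot q=B(q)u+d,\qquad u\in\mathbb R^m. \tag{1}
$$
Here $D,C,B$ are smooth, $D$ is symmetric positive definite, $B$ has rank $m\ge1$, and $C(q,v)v$ is quadratic in $v$. The force $d$ collects gravity $-G(q)$ and anything unmodeled. We write (1) as $\dot x=f(x,u,d)$ with $x=(q,v)$ and $v=\dot q$. If $q(t)$ solves (1) and $\sigma>0$, then
$$
q(\sigma t)\ \text{ solves (1) with input }\sigma^2u(\sigma t)\text{ and force }\sigma^2d(\sigma t). \tag{2}
$$

A *kinematic constraint* is any open set $\Omega\subset Q$, for instance $\{h>0\}$. We put $T\Omega=\Omega\times\mathbb R^k$. A *weightless motion* is a solution of (1) that has positive finite duration, stays in $T\Omega$, and has $d=0$ and $u$ bounded and measurable.

**The core.** We use a weak notion of robust safety, in which the force is constant and may be revealed to the controller.

**Definition 1.** Let $c>0$. A compact set $Z\subset T\Omega$ is *$c$-safe* if there is $U>0$ with the following property. For every $y\in Z$ and every constant $d$ with $|d|\le c$, some measurable input with $|u|\le U$ keeps the solution from $y$ in $Z$ for all $t\ge0$. The *core* of $\Omega$ is
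$$
\Omega^*=\{q:\ (q,0)\text{ lies in a }c\text{-safe set for some }c>0\}.
$$

If a relatively compact subset of $T\Omega$ has the property in Definition 1, then so does its closure. This follows from the Arzelà–Ascoli theorem and weak-$*$ compactness of the inputs, since $f$ is affine in $u$.

Now take any causal controller that uses uniformly bounded inputs and keeps the robot, started at $(q,0)$, in a fixed compact subset of $T\Omega$ for all signals $|d(t)|\le c$. The closure of the set of states it visits is $c$-safe, so $q\in\Omega^*$. Hence no such controller exists outside the core.

Call a compact set $K\subset T\Omega$ *returning* if from each of its points some weightless motion reaches $\mathrm{Int}(K)$.

**Lemma 1.** *Every returning set is contained in a $c$-safe set for some $c>0$.*

*Proof.* For $x\in K$ choose an input $u_x$ that steers $x$ into $\mathrm{Int}(K)$. By Gronwall's inequality there are a neighborhood $O_x$ of $x$ and $c_x>0$ with the following property. All solutions from $O_x$ with input $u_x$ and $|d(t)|\le c_x$ stay in one compact subset of $T\Omega$ and end in $K$.

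Cover $K$ by finitely many $O_x$, and let $c$ be the least of the corresponding $c_x$. Let $Z_0$ be the set of states visited by these solutions when they start in $K$ and $|d(t)|\le c$. From a state in $Z_0$ we can finish the current input and then continue with inputs from the finite list. This keeps the state in $Z_0$ forever, so the closure of $Z_0$ is $c$-safe. ∎

## III. Safety-Critical Kinematic Control on the Core

We now show that the weak property in Definition 1 gives guarantees of the kind proved in [1] for full actuation.

**Energy-based safety constraints.** Given $\rho>0$ and finitely many states $y_i=(z_i,\bar v_i)$, define kinematic barriers and velocity commands by
$$
h_i(q)=\rho-|q-z_i|^2,\qquad \kappa_i(q)=\bar v_i-(q-z_i).
$$
For $\alpha_e>0$ put $r_i=v-\sqrt{\alpha_e}\,\kappa_i(q)$ and
$$
h_{D,i}(q,v)=-\tfrac12r_i^TD(q)r_i+\alpha_eh_i(q),\qquad \mathcal S_D(\alpha_e)=\{\max_i h_{D,i}\ge0\}. \tag{3}
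$$
We set $h_{D,i}=-\infty$ when $q$ is at distance at least $1$ from $z_i$.

One index $i$ is active at a time, and initially it maximizes $h_{D,i}$. It is replaced by a maximizer whenever $\max_jh_{D,j}-h_{D,i}$ reaches a threshold $\alpha_e\eta$. With $b=B(q)^Tr_i$, the safety filter is
$$
u^*=\operatorname*{argmin}_{u\in\mathbb R^m}|u-u_{\rm des}|^2\quad\text{s.t.}\quad b^Tu+\alpha_eU|b|\le\tfrac14\alpha_e^{3/2}\rho. \tag{4}
$$
Its solution is $u^*=u_{\rm des}$ if $\Psi\le0$, and $u^*=u_{\rm des}-\Psi b/|b|^2$ otherwise, where
$$
\Psi=b^Tu_{\rm des}+\alpha_eU|b|-\tfrac14\alpha_e^{3/2}\rho .
$$

We assume that $u_{\rm des}(x,t)$ is measurable in $t$, and is locally bounded and locally Lipschitz in $x$, uniformly in $t$. Since $\Psi<0$ near $b=0$, the same then holds for $u^*$ for each index. The constraint always admits an input of norm at most $\alpha_eU$, so $|u^*|\le2|u_{\rm des}|+\alpha_eU$.

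**Theorem 1.** *Let $\Lambda\subset\Omega^*$ be compact. There are finitely many states $y_i$ and constants $\rho,\eta,U,c_0,M>0$ such that the following hold for every $\alpha_e>0$.*

*(i) The set $\mathcal S_D(\alpha_e)$ is a compact subset of $T\Omega$ containing $\Lambda\times\{|v|^2\le c_0\alpha_e\}$. Its projection to $Q$ does not depend on $\alpha_e$, and $|v|^2\le M\alpha_e$ on it.*

*(ii) For every measurable force with $|d(t)|\le c_0\alpha_e$, solutions under (4) that start in $\mathcal S_D(\alpha_e)$ exist and remain in it for all $t\ge0$. The switches have a positive dwell time.*

*(iii) If $q\in\Lambda$, $|v|^2\le c_0\alpha_e$ and $|u_{\rm des}|\le\alpha_e$, then $u^*=u_{\rm des}$.*

*Moreover, $\mathcal S_D(1)$ is returning and contains $\Lambda\times\{0\}$ in its interior.*

*Proof.* By (2) with $\sigma=\sqrt{\alpha_e}$, it is enough to treat $\alpha_e=1$. Assume first that $\Lambda\times\{0\}$ lies in a single $c$-safe set $Z$, with input bound $U$.

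*Step 1: aiming at the nearest point of $Z$.* For $x=(q,v)$ and $y=(z,\bar v)$ put
$$
e=q-z,\qquad r=v-\bar v+e,\qquad V(x,y)=|e|^2+\tfrac12r^TD(q)r,
$$
with $V=\infty$ if $|e|\ge1$. Then $h_{D,i}=\rho-V(\cdot,y_i)$. Choose $\rho_0\in(0,1)$ so small that $y\in Z$ and $V(x,y)\le\rho_0$ imply $x\in T\Omega$. Such pairs $(x,y)$ form a compact set.

On this set, differentiate $V$ along $\dot x=f(x,u,0)$ and $\dot y=f(y,u,d')$, where $|u|\le U$ and $d'=\lambda D(z)r$. Writing $a(x,u)=D^{-1}(Bu-Cv)$, we have
$$
\dot e=r-e,\qquad \dot r=a(x,u)-a(y,u)+r-e-\lambda r .
$$
Hence, with $L$ independent of $\lambda$ and $u$,
$$
\dot V\le-2|e|^2+L|r|(|e|+|r|)-\lambda\,r^TD(q)r .
$$
Fix $\lambda$ so large that the right side is at most $-V$. Then fix $\rho\le\rho_0/2$ so small that $|d'|\le c$ whenever $V\le2\rho$.

Let $W(x)=\min_{y\in Z}V(x,y)$, and suppose that $V(x,y)=W(x)\le2\rho$. Under the constant force $d'$ there is a solution $y(t)\in Z$ from $y$, and $V(x,y(t))\ge V(x,y)$ for all $t$. Along some sequence $t\downarrow0$, the averages of its input over $[0,t]$ converge to a vector $u$ with $|u|\le U$. This vector satisfies $\partial_yV\,f(y,u,d')\ge0$, and therefore $\partial_xV\,f(x,u,0)\le-V$.

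With $b=B(q)^Tr$ we have
$$
\partial_xV\,f(x,u,d)=\partial_xV\,f(x,0,0)+b^Tu+r^Td. \tag{5}
$$
It follows that the function
$$
g(x,y)=\partial_xV\,f(x,0,0)-U|b|+V
$$
is nonpositive wherever $V=W\le2\rho$.

*Step 2: finitely many points suffice.* On the compact set $\{y\in Z,\ V\le2\rho\}$, the functions $g$ and $V-W$ are continuous. So there is $\eta\in(0,\rho/3)$ such that $g\le\rho/2$ at all points of this set with $V\le W+2\eta$. We decrease $\eta$ so that $V\le3\eta$ also implies $(U+1)|b|\le\rho/4$.

By uniform continuity there are finitely many $y_i\in Z$ such that $\min_iV(x,y_i)\le W(x)+\eta$ whenever $W(x)\le2\rho$. Write $V_i=V(x,y_i)$. While $V_i\le2\rho$, the switching rule gives $V_i\le W+2\eta$ for the active index.

Choose $c_0$ so that $c_0|r|\le\rho/8$ when $V\le2\rho$. By (5) and the constraint in (4),
$$
\dot V_i=g-V_i+U|b|+b^Tu+r^Td\le-V_i+\tfrac78\rho. \tag{6}
$$
A switch decreases the active $V_i$. Hence $V_i\le\rho$ persists, and $V_i<\rho$ for $t>0$. The state thus stays in a compact set and has bounded derivative. The gap $V_i-\min_jV_j$ must grow from $0$ to $\eta$ between switches, which gives a dwell time. This proves (ii). Taking $d=0$ and $u_{\rm des}=0$ shows that $\mathcal S_D(1)$ is returning.

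Decrease $c_0$ so that $\frac12v^TD(q)v\le\eta$ for $q\in\Lambda$ and $|v|^2\le c_0$. At such states $W\le\eta$, so the active index has $V_i\le3\eta<\rho$. This gives (iii) and the stated inclusions. The other claims in (i) follow from (3) and the choice of $\rho_0$.

*Step 3: general $\Lambda$.* The case just treated includes every singleton $\{q\}\subset\Omega^*$. By Lemma 1, each such $(q,0)$ is therefore interior to a $c$-safe set. Finitely many of these sets cover $\Lambda\times\{0\}$, and their union is $c$-safe for the least $c$. ∎

**Corollary 1.** *The core is open, and $q\in\Omega^*$ if and only if $(q,0)$ lies in a returning set.*

**Connections with velocity control.** Estimate (6) uses only the constraint in (4). Completing the square shows that this constraint is met by the velocity loop
$$
u=-K_{\rm vel}B^T\big(\dot q-\sqrt{\alpha_e}\,\kappa_i(q)\big)\qquad\text{for every } K_{\rm vel}\succeq\sqrt{\alpha_e}\,(U^2/\rho)I .
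$$
Thus switched kinematic commands suffice on the core, and only a lower bound on $K_{\rm vel}$ needs to be known. The inertia matrix is still needed for the switching rule and for the offline choice of the $y_i$. We make no claim about the cost of that choice.

## IV. From One Motion to Safety at All Speeds

We now characterize the core by a single trajectory.

**Regular motions.** A weightless motion is *regular* if the linearization
$$
\dot{\delta x}=\partial_xf\,\delta x+\partial_uf\,\delta u+f\,\delta\sigma
$$
along it is controllable on its time interval, with inputs $\delta u$ and $\delta\sigma$. The scalar input $\delta\sigma$ represents a change of timing, so controllability is required only transversally to the motion. A motion that contains a regular arc is regular. We will use the following fact.

**(R)** *If a regular motion goes from $x$ to $x'$, then every state near $x$ is joined to $x'$ by a regular motion.*

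Indeed, the end point map of $\dot x=\sigma(t)f(x,u(t),0)$ is $C^1$ in the initial state and in $(\sigma,u)\in L^\infty$. Regularity says that its derivative in $(\sigma,u)$ is onto at $\sigma\equiv1$, which is an open condition. The implicit function theorem and a change of time give (R).

The robot is *accessible* on $\Omega$ if the Lie algebra generated by the vector fields $f(\cdot,u,0)$, $u\in\mathbb R^m$, has rank $2k$ throughout $T\Omega$. Under this assumption, Krener's construction [20] gives the following. For every $x\in T\Omega$ and $\tau>0$ there is an input made of $2k$ constant pieces, with $|u|\le1$ and total duration less than $\tau$, whose end state has rank $2k$ as a function of the durations. Changing the durations is a variation of $\sigma$, so this motion is regular.

**Theorem 2.** *Let $1\le m\le k$ and $q\in\Omega$. If some weightless motion leads from $(q,0)$ to a state on a regular periodic weightless motion, then $q\in\Omega^*$. If the robot is accessible on $\Omega$, the converse also holds.*

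*Proof.* Let $y$ be the state reached on the periodic motion. By (R), every point of a small closed ball $O$ around $y$ can be steered to $y$. By continuous dependence, a small closed ball $O'$ around $(q,0)$ can be steered into $\mathrm{Int}(O)$. So $O\cup O'$ is returning, and $q\in\Omega^*$.

Conversely, let $K$ be a returning set containing $(q,0)$, as provided by Corollary 1. For $x\in K$, an input that steers $x$ into $\mathrm{Int}(K)$ does the same for all nearby states. We may therefore precede it by a sufficiently short regular motion. This gives a regular motion from $x$ to some state $x^+\in K$.

By (R), every point of a neighborhood of $x$ is joined by a regular motion to the same state $x^+$. Cover $K$ by finitely many such neighborhoods. We obtain a finite set $F\subset K$ such that every point of $K$ is joined to a point of $F$ by a regular motion. Start at $(q,0)$ and iterate. Some point of $F$ recurs, and the motion between two visits to it is regular and periodic. ∎

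By Theorems 1 and 2, one weightless trajectory certifies safety at every speed and for every bound on gravity. If $m=k$, standing still is a regular periodic motion, so $\Omega^*=\Omega$, in agreement with [1]. For any $m$, a regular weightless motion from rest at $q$ to rest anywhere also suffices, because its time reversal closes it.

## V. Systems with One Degree of Underactuation

Now let $m=k-1$. Accessibility is no longer assumed.

**The unactuated momentum.** Let $n(q)$ be a smooth unit vector with $n^TB=0$, obtained by normalizing the cofactors of $B$. Define $\theta_q(v)=n^TD(q)v$ and $p=\theta_q(\dot q)$. Multiplying (1) by $n^T$ gives
$$
\dot p=\Pi_q(v)+n^Td,\qquad \Pi_q(v)=\sum_jv_j\,\partial_{q_j}(n^TD)\,v-n^TC(q,v)v. \tag{7}
$$
Here $\Pi_q$ is a quadratic form. If $n$ is the $j$th coordinate vector, then $\Pi$ is the derivative of the kinetic energy with respect to $q_j$.

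Put $Y=D^{-1}B$ and $N=n/(n^TDn)$. The columns of $Y$ span $\ker\theta$, and every velocity is uniquely $v=pN+Yw$ with $w\in\mathbb R^m$. The input assigns $\dot w$ freely. So $w$ may be prescribed as any Lipschitz function of time, and $(q,p)$ then obeys $\dot q=pN+Yw$ and (7).

A *positive path* is a Lipschitz curve $\gamma$ in $\Omega$, defined on a nondegenerate compact interval, with $\operatorname{ess\,inf}\theta(\gamma')>0$. Define
$$
A(\gamma)=\int\frac{\Pi(\gamma')}{\theta(\gamma')},\qquad E(\gamma)=\int\frac{|\gamma'|^2}{\theta(\gamma')}.
$$
Both integrals are invariant under increasing reparametrization.

Positivity survives mollification and $C^1$-small corrections. Hence the end points of a positive path can be moved slightly. Also, a positive path or loop can be replaced by a smooth one that passes through finitely many chosen points of it and has nearly the same $A$.

**Definition 2.** A point $z\in\Omega$ is a *forward brake* if

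1. $\Pi_z(v)<0$ for some $v\in\ker\theta_z$, or
2. $z$ lies on a closed positive path $\gamma$ with $A(\gamma)<0$.

A *backward brake* is defined by reversing both inequalities.

Replacing $n$ by $-n$ reverses all positive paths and exchanges forward and backward brakes.

**Main result.** The core is the union of the positive paths that run from a backward brake to a forward brake.

**Theorem 3.** *Let $m=k-1$, let $\Omega$ be open, let $G$ be any continuous gravity vector, and let $q_0\in\Omega$. The following are equivalent.*

*(a) $q_0\in\Omega^*$.*

*(b) There is a positive path from a backward brake to $q_0$, and there is a positive path from $q_0$ to a forward brake.*

*(c) There are a compact set $S\subset\Omega$ and $\varepsilon>0$ with the following property. For every initial velocity at $q_0$, and for each of the two forces $d=-G(q)\pm\varepsilon|v|^2n(q)$, some locally integrable input gives a solution with $q(t)\in S$ for all $t\ge0$.*

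In (c) the controller knows the force, and no bound is imposed on speed or torque. The equivalence shows that (c) does not depend on $G$.

Necessity rests on the next two statements. Let $R$ be the set of end points of positive paths from $q_0$.

**Lemma 2.** *Let $\Pi$ be any smooth field of quadratic forms for which $R$ contains no forward brake. For every compact $S\subset\Omega$ and $\varepsilon>0$ there is $M_0\ge0$ such that*
$$
A(\gamma)+\varepsilon E(\gamma)\ge-M_0
$$
*for all positive paths $\gamma$ in $S$ that start in $R\cup\{q_0\}$.*

*Proof.* Write $J=A+\varepsilon E$. Parametrize $\gamma$ on $[0,\ell]$ so that $\theta(\gamma')=1$, that is, $\gamma'=N+Yw$. After its initial point the path lies in $R$, where $\Pi(Yw)\ge0$. Thus $\Pi(\gamma')\ge-L(1+|\gamma'|)$ for a constant $L$, and
$$
\Pi(\gamma')+\varepsilon|\gamma'|^2\ge\tfrac\varepsilon2|\gamma'|^2-M_1
$$
with $M_1>0$ independent of $\gamma$. Every interval of length at most one therefore contributes at least $-M_1$ to $J$. For an integer $j$, call $[j,j+1]$ *light* if its contribution to $E$ is at most $2M_1/\varepsilon$. The other unit intervals contribute nonnegatively to $J$.

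We claim that there are $\delta,M_2>0$, independent of $\gamma$, such that
$$
J(\gamma|_{[j,l]})\ge-M_2 \tag{8}
$$
whenever $[j,j+1]$ is light, $l>j$ is an integer, and $\zeta=\gamma(l)-\gamma(j)$ satisfies $|\zeta|<\delta$.

To prove this, let $\Phi_s$, $0\le s\le1$, be the flow of the time-dependent vector field $N+Yw(j+s)$. On light intervals $\int|w|^2$ is uniformly bounded. By Gronwall's inequality, $\Phi_s$ is defined on a ball of uniform radius around $\gamma(j)$. On that ball its Jacobian $\partial\Phi_s$ is uniformly bounded, and its values lie in a fixed compact neighborhood of $S$ in $\Omega$. The curve
$$
\tilde\gamma(s)=\Phi_s\big(\gamma(j)+(1-s)\zeta\big)
$$
runs from $\gamma(l)$ to $\gamma(j+1)$, and
$$
\tilde\gamma'=N(\tilde\gamma)+Y(\tilde\gamma)w(j+s)-\partial\Phi_s\,\zeta .
$$
For small $\delta$ we get $\theta(\tilde\gamma')\ge\frac12$, and $|A(\tilde\gamma)|$ is uniformly bounded. Following $\tilde\gamma$ by $\gamma|_{[j+1,l]}$ gives a closed positive path through $\gamma(l)\in R$. It has $A\ge0$, because $\gamma(l)$ is not a forward brake. Hence $A(\gamma|_{[j+1,l]})\ge-A(\tilde\gamma)$, and (8) follows.

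Partition $S$ into $\nu$ sets of diameter less than $\delta$. Move along $\gamma$ to the first light interval $[j,j+1]$. Let $l\ge j$ be the last integer at which $\gamma$ lies in the same set of the partition as $\gamma(j)$. The interval $[j,\min(l+1,\ell)]$ contributes at least $-M_2-M_1$. Now repeat the procedure from $l+1$.

No set of the partition is used twice, so there are at most $\nu$ rounds. What remains consists of unit intervals that are not light and at most one shorter interval. Therefore $J(\gamma)\ge-\nu(M_1+M_2)-M_1$. ∎

**Proposition 1.** *Suppose that, for some $\varepsilon>0$, the set $R$ contains no forward brake for the form $\tilde\Pi=\Pi-\varepsilon|\cdot|^2$. Let $S\subset\Omega$ be compact, and let $d=-G(q)$ with $G$ continuous. Then there are $p_0,T_0>0$ such that, whatever the input, no solution with $q(0)=q_0$ and $p(0)\ge p_0$ exists and has $q(t)\in S$ on all of $[0,T_0/p(0)]$.*

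*Proof.* Let $\tilde A$ be the integral $A$ formed with $\tilde\Pi$. Lemma 2 gives $\tilde A+\frac\varepsilon4E\ge-M_0$. Choose $\mu,p_1>0$ so that $|v|^2\ge\mu p^2$ and $|G|\le\frac\varepsilon4\mu p_1^2$ over $S$.

While $q\in S$ and $p\ge p_1$, the trajectory is a positive path, and $\dot p\ge\tilde\Pi(v)+\frac{3\varepsilon}4|v|^2$. Divide by $p$ and integrate. With $s(t)=\int_0^tp$ we have $E\ge\mu s$, so
$$
\log\frac{p(t)}{p(0)}\ge\tilde A+\tfrac{3\varepsilon}4E\ge-M_0+\tfrac{\varepsilon\mu}2s(t).
$$
Take $p_0=2e^{M_0}p_1$. Then $p$ never falls to $p_1$, and $\dot s\ge p(0)e^{-M_0}e^{\varepsilon\mu s/2}$. This forces $s$ to become infinite by time $T_0/p(0)$, where $T_0=2e^{M_0}/(\varepsilon\mu)$. ∎

*Proof of Theorem 3.*

**(a) implies (c).** Apply Theorem 1 with $\Lambda=\{q_0\}$. Let $S$ be the projection of $\mathcal S_D$ to $Q$, and let $\varepsilon=c_0/(2M)$. For large $\alpha_e$, the set $\mathcal S_D(\alpha_e)$ contains the initial state, and $|G|+\varepsilon|v|^2<c_0\alpha_e$ on it. The filter (4) then keeps the solution in this set.

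**(c) implies (b).** Suppose that (b) fails. After replacing $n$ by $-n$ if necessary, $R$ contains no forward brake. The force $+\varepsilon|v|^2n$ replaces $\Pi$ by $\Pi+\varepsilon|\cdot|^2$ in (7). The proof of Proposition 1 uses the dynamics only through (7), so it applies to this form and contradicts (c).

**(b) implies (a).** For $x,x'\in T\Omega$, write $x\rightsquigarrow x'$ if weightless motions from $x$ end arbitrarily close to $x'$. This relation is transitive by continuous dependence on the initial state. We use three maneuvers.

*Impulse.* Change $w$ linearly to any value over a time that tends to zero. In the limit, $q$ and $p$ are unchanged. So the relation $\rightsquigarrow$ does not depend on $w$, and we write states as $[q,p]$.

*Following a path.* Let $\gamma$ be a smooth positive path from $q$ to $q'$, parametrized so that $\theta(\gamma')=1$. The curve $\gamma(s(t))$ is a weightless motion if $\dot s=p$ and $dp/ds=p\,\Pi(\gamma')$. Hence
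$$
[q,p]\rightsquigarrow[q',pe^{A(\gamma)}]\ \ (p>0),\qquad [q',p]\rightsquigarrow[q,pe^{-A(\gamma)}]\ \ (p<0). \tag{9}
$$

*Shaking.* Fix $\omega\in\mathbb R^m$ and take $w(t)=\delta^{-1}\sin(t/\delta^2)\,\omega$ on $[0,2\pi\delta^2]$. In the time $\tau=t/\delta^2$,
$$
\frac{dq}{d\tau}=\delta\sin\tau\,Y\omega+\delta^2pN,\qquad \frac{dp}{d\tau}=\Pi_q(\sin\tau\,Y\omega+\delta pN).
$$
Letting $\delta\to0$ gives $[q,p]\rightsquigarrow[q,\,p+\pi\Pi_q(Y\omega)]$. So $p$ can be lowered by any amount at a forward brake of type 1. It can be raised by any amount at a backward brake of type 1.

By (b) there is a smooth positive path through $q_0$ from a backward brake $z_-$ to a forward brake $z_+$. At each end that is not of type 1, attach a smooth loop as in Definition 2. Let $\Gamma$ be the union of these curves. Call a state $x$ *good* if $x\rightsquigarrow[z,0]$ for some $z\in\Gamma$. We show that every state whose configuration is near $\Gamma$ is good.

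First, $[z_+,p]\rightsquigarrow[z_+,0]$ for $p>0$. This follows by shaking, or by going around the loop arbitrarily many times and using (9). Likewise $[z_-,p]\rightsquigarrow[z_-,0]$ for $p<0$.

Let $P_+$ be the set of points that have a positive path to $z_+$, and let $P_-$ be the set of points reached by a positive path from $z_-$. Let $F_+$ and $F_-$ be the sets of forward and backward brakes of type 1. All four sets are open. By (9), the state $[q,p]$ is good if $q\in P_+$ and $p>0$, or if $q\in P_-$ and $p<0$. By shaking, it is good for every $p$ if $q\in F_+\cap P_-$ or $q\in F_-\cap P_+$.

Every point of $\Gamma$ lies in $P_+$, except possibly $z_+$ when it is of type 1. In that case $z_+\in F_+\cap P_-$. The symmetric statement holds for $P_-$. Thus
$$
O=\big(P_+\cup(F_+\cap P_-)\big)\cap\big(P_-\cup(F_-\cap P_+)\big)
$$
is an open neighborhood of $\Gamma$, and $[q,p]$ is good whenever $q\in O$ and $p\ne0$.

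It remains to treat $p=0$. Near an end of type 1 this has been done. Every other point $z\in\Gamma$ is an interior point $\beta(0)$ of a smooth positive arc $\beta\subset\Gamma$. Consider the map that sends $(s,\omega)$ to the image of $\beta(s)$ under the time $-1$ flow of $Y\omega$. It is a local diffeomorphism at $(0,0)$, because $\beta'(0)\notin\ker\theta$.

So for each $q$ near $z$ there is $\omega$ such that the integral curve of $Y\omega$ from $q$ stays in $O$ and meets $\Gamma$ at time one. Start the weightless robot at $[q,0]$ with $w\equiv\omega$. It follows this curve as long as $p$ remains zero. Hence it either reaches $\Gamma$ with $p=0$, or passes through a state with configuration in $O$ and $p\ne0$. In both cases $[q,0]$ is good.

Thus $\Gamma$ has a compact neighborhood $K_0\subset\Omega$ over which all states are good. The set $K_0\times\{|v|\le1\}$ contains $\Gamma\times\{0\}$ in its interior, so it is returning. Corollary 1 gives $q_0\in\Omega^*$. ∎

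**Corollary 2.** *Let $m=k-1$, let $\Omega$ be connected, and suppose that the columns of $D^{-1}B$ are bracket generating on $\Omega$. If $\Omega$ contains a forward brake and a backward brake, then $\Omega^*=\Omega$. Otherwise $\Omega^*=\emptyset$.*

*Proof.* By Chow's theorem, any two points of $\Omega$ are joined within $\Omega$ by a solution of $q'=Yw$ with $w$ piecewise constant. As $\delta\downarrow0$, the solutions of $q'=Yw+\delta N$ are positive paths that approximate it. So the end points of positive paths from any given point are dense in $\Omega$. The starting points of positive paths to any given point form a nonempty open set. Hence any two points are joined by a positive path, and Theorem 3 applies. ∎

*Remark 1.* An empty core can be certified by a linear matrix inequality in one unknown function. Suppose that a smooth $\varphi:\Omega\to\mathbb R$ satisfies
$$
\Pi(v)+\theta(v)\,d\varphi(v)\le0\quad\text{on }T\Omega. \tag{10}
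$$
Then $\Pi\le0$ on $\ker\theta$, and $A\le0$ on closed positive paths. So there is no backward brake, and $\Omega^*=\emptyset$. The reverse inequality excludes forward brakes in the same way.

**Example 1 (Cart-pole on a finite track).** Let $q_1$ be the position of the actuated cart. Let $q_2$ be the angle from the upright of a pole of length $l$ with tip mass $m_p$. Take
$$
\Omega=\{|q_1|<X,\ |q_2|<\beta\},\qquad 0<\beta<\pi/2 .
$$
This adds a track limit to the example in [1]. We have
$$
\theta(v)=m_pl\,(v_1\cos q_2+lv_2),\qquad \Pi(v)=-m_pl\,v_1v_2\sin q_2 .
$$

Put $\psi=l\operatorname{artanh}(\sin q_2)$ and $\xi=q_1+\psi$. Then $\theta=m_pl\cos q_2\,d\xi$, so $\xi$ increases along positive paths and none of them is closed. On $\ker\theta$ we find $\Pi=m_pl^2v_2^2\tan q_2$. The forward brakes are therefore the points with $q_2<0$, and the supremum of $\xi$ over them is $X$. The backward brakes are the points with $q_2>0$, and the infimum of $\xi$ over them is $-X$.

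In the coordinates $(q_1,\psi)$ the set $\Omega$ is convex, and every segment along which $\xi$ increases is a positive path. Theorem 3 gives
$$
\Omega^*=\{q\in\Omega:\ |q_1+l\operatorname{artanh}(\sin q_2)|<X\}.
$$
This set does not depend on the masses or on gravity.

**Example 2 (Pendubot).** Consider two equal uniform links with an actuated shoulder angle $q_1\in\mathbb R/2\pi\mathbb Z$. The elbow angle $q_2$ is passive and is zero when the arm is straight. In suitable units,
$$
D=\begin{bmatrix}5+3\cos q_2&1+\frac32\cos q_2\\[2pt] 1+\frac32\cos q_2&1\end{bmatrix},
$$
$$
\theta(v)=(1+\tfrac32\cos q_2)v_1+v_2,\qquad \Pi(v)=-\tfrac32\sin q_2\,(v_1^2+v_1v_2).
$$
Let $\Omega=\{\beta_1<q_2<\beta_2\}$ with $0<\beta_1<\beta_2<\arccos(-2/3)\approx131.8^\circ$. Then $D_{12}>0$, so the elbow is inertially coupled to the motor on the closure of $\Omega$. We claim that
$$
\Omega^*=\Omega\ \text{ if }\beta_1<\pi/2,\qquad \Omega^*=\emptyset\ \text{ if }\beta_1\ge\pi/2 .
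$$

Any two points of $\Omega$ are joined by a positive path that turns the shoulder enough times. Each circle $q_2=\text{const}$, traversed with $q_1$ increasing, is a closed positive path with $A<0$. So every point is a forward brake. On $\ker\theta$ we have $\Pi=\frac94v_1^2\sin q_2\cos q_2$, so the points with $q_2<\pi/2$ are backward brakes. This proves the first case. When $\beta_2\le\pi/2$ there is no forward brake of type 1, so loops cannot be omitted from Definition 2.

For the second case take $\varphi=\frac32\cos q_2$. Then
$$
\Pi+\theta\,d\varphi=-\tfrac32\sin q_2\,\big(v_1^2+(2+\tfrac32\cos q_2)v_1v_2+v_2^2\big).
$$
This form is negative definite on $\Omega$, so Remark 1 applies.

If $\beta_1>\pi/2$, the failure needs no model error. The form above is then uniformly negative definite on the closed strip $\beta_1\le q_2\le\beta_2$. Under the true gravity, $P=-e^{\varphi}p$ therefore satisfies $\dot P\ge\mu P^2-c$ there for every input, with constants $\mu>0$ and $c\ge0$. Every solution with $P(0)>\sqrt{c/\mu}$ leaves the strip or escapes to infinite speed in finite time.

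Such initial states can be chosen with $v_2=0$. They then belong to the underactuated energy-based safe set of [1, Section V] for $h=(q_2-\beta_1)(\beta_2-q_2)$, a constraint of the same form as in the cart-pole example there. Inertial coupling alone therefore cannot guarantee safety for all time.
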